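# Adaptive Three-Timescale Stochastic Approximation: A Counterexample and a Short Convergence Proof for Repaired Algorithms

Claude

*Autonomous unpublished manuscript*

Bhatnagar [2005] states that four Newton-type simultaneous perturbation algorithms converge almost surely to any prescribed neighborhood of a stationary set, once the perturbations are small enough. We show that this statement is false, already for a scalar parameter and a two-state chain. We then prove it for repaired algorithms, in which the simulation epochs grow and the scaling matrix is decoupled near the boundary of the constraint box. Examples show that neither repair can simply be omitted. Beyond the original smoothness, perturbation, step-size and continuity assumptions, we require that the critical values of the cost have empty interior. This condition can be dropped if a small generic constant is added to the gradient estimate. The algorithms with fewer than four simulations also need the reciprocals of the perturbations to have mean zero. The proof rests on one descent inequality, and uses neither differential equations nor convergence of the Hessian estimates.

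Categories and Subject Descriptors: I.6.1 [**Simulation and Modeling**]: Simulation Theory; G.3 [**Probability and Statistics**]: Probabilistic Algorithms

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Simulation optimization, simultaneous perturbation stochastic approximation, Newton-type algorithms, two-metric projection

## 1. INTRODUCTION

Simultaneous perturbation methods estimate a gradient (Spall [1992]) or a Hessian (Spall [2000]) from a number of measurements that does not grow with the dimension. Bhatnagar [2005] adapted them to the long-run average cost of a Markov process. His algorithms 4SA, 3SA, 2SA and 1SA use three coupled recursions, for the costs, the Hessian and the parameter. Later Newton-type schemes include those of Bhatnagar [2007], Bhatnagar and Prashanth [2015] and Pachal et al. [2026]. Kartikey and Bhatnagar [2026] give finite-time bounds for a smoothed functional scheme.

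The analysis in Bhatnagar [2005] assigns an ordinary differential equation (ODE) to each timescale. It relies on a perturbation lemma of Hirsch [1989], the projected ODE theory of Kushner and Clark [1978] and Kushner and Yin [1997], and LaSalle's principle. Borowski and Miasojedow [2025] supply a missing step in the projected theory for boxes. Gradient methods with persistent bias are treated by Tadić and Doucet [2017] through chain recurrence, and by Bolte et al. [2024] for semialgebraic objectives.

The aim of this article is a simpler proof of the main result of Bhatnagar [2005], his Theorem 3.1. *That theorem is false as stated, so what we prove is a corrected version.* The perturbation is redrawn every $L$ steps, while the cost averages have a memory that grows without bound. The averages therefore lose track of the current perturbation, and the parameter can stall at a nonstationary point. Separately, a Newton step followed by coordinatewise projection can cycle on the boundary.

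After both defects are repaired, we obtain almost sure convergence to a prescribed neighborhood of the Kuhn–Tucker set for all small perturbation sizes. This requires either that the critical values have empty interior or that a small generic constant be added to the gradient estimate. The proof has three steps.

1. The Hessian estimates are eventually bounded independently of the perturbation sizes. Nothing else about them is needed.
2. Over a short stretch of time, the parameter follows a scaled projection iteration with a frozen gradient. This gives a descent inequality.
3. That inequality prevents the cost from repeatedly rising through a noncritical level. The cost then oscillates too little for the parameter to be far from the Kuhn–Tucker set.

Only martingale convergence, summation by parts and compactness are used. There are no interpolated trajectories, limiting ODEs or third-order expansions, and no separation of timescales is needed.

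Several ingredients have earlier sources. Growing simulation runs appear in L'Ecuyer and Glynn [1994] and Bhatnagar and Borkar [1997]. The boundary safeguard is a version of that of Bertsekas [1982]. Convergence proofs that use only bounds on a scaling matrix appear in Spall [2000] and Leluc and Portier [2020]. The use of noncritical levels as barriers is classical; see Benaïm [1999], Josz and Lai [2023] and Bolte et al. [2024]. Generic linear tilts come from Morse theory and are used in optimization by Davis et al. [2021].

Section 2 describes the model and the original algorithms, and states the negative result. Section 3 gives the repairs and the convergence theorems. Section 4 contains the counterexamples, and the Appendix contains the convergence proofs.

## 2. MODEL AND ALGORITHMS

### 2.1 Overview of Projected Descent

Let $C=\prod_{i=1}^N[a_{i,\min},a_{i,\max}]$ be a box with nonempty interior, and let $\Pi$ clip each coordinate to its interval. For a continuously differentiable $J$, the Kuhn–Tucker set is
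$$K_*=\{\theta\in C:\ \Pi(\theta-\nabla J(\theta))=\theta\}.$$
Write $p=\nabla J(\theta)$. Let $\ell_i$ be the distance from $\theta_i$ to the endpoint of its interval in the direction of $-p_i$, with $\ell_i=0$ if $p_i=0$. Then
$$G(\theta):=p^T\big(\theta-\Pi(\theta-p)\big)=\sum_{i=1}^N|p_i|\min(|p_i|,\ell_i)\tag{1}$$
is continuous and nonnegative on $C$, and its zero set is $K_*$. For $S\subset C$, we write $S^\eta$ for the set of points of $C$ within distance $\eta$ of $S$.

### 2.2 Framework and Problem Formulation

Let $P_\theta$ be Markov kernels on $\mathbb R^d$ that depend measurably on $\theta$, and let $h$ be a continuous cost with $0\le h\le\bar h$. The chains are ergodic, in the sense that $P_\theta^mh(x)\to J(\theta)$ as $m\to\infty$ for every $x$ and $\theta$. The goal is to minimize $J$ over $C$. Since perturbed parameters leave $C$, the model is defined for all $\theta\in\mathbb R^N$. The following assumptions are those of Bhatnagar [2005].

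*Assumption* (A). $J$ is of class $C^2$, and its third derivative is bounded.

*Assumption* (B). The components of the perturbation vectors $\Delta(n),\hat\Delta(n)\in\mathbb R^N$, $n\ge0$, are independent and identically distributed, with mean zero and $E[\Delta_1(0)^{-2}]<\infty$.

*Assumption* (C). Each of the step-size sequences $a(n),b(n),c(n)$ has infinite sum and finite sum of squares. Also $a(n)=o(c(n))$ and $c(n)=o(b(n))$.

*Assumption* (D). The map $\Gamma$ from $N\times N$ matrices to positive definite matrices is uniformly continuous. Both $\Gamma(A)$ and $\Gamma(A)^{-1}$ are bounded when $A$ ranges over a bounded set.

We take the step-sizes in $(0,1]$ and the initial values deterministic. Positive definite matrices need not be symmetric. Since $J$ is bounded, (A) and Taylor's formula at $\theta\pm u$, $\|u\|=1$, give a constant $\Lambda$ with $\|\nabla J\|\le\Lambda$ and $\|\nabla^2J\|\le\Lambda$.

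*Remark* 2.1. Bhatnagar [2005] also asks that $\Gamma(A)=A$ for every positive definite $A$. The matrices $A=I/n$ show that this contradicts (D), so a literal reading would make his theorems vacuous. We drop this requirement, as his experiments do by clipping the diagonal entries below at $0.1$.

### 2.3 The Algorithms with a Fixed Epoch Length

Fix $\delta_1,\delta_2>0$. Let $\mathcal F_n$ be the history before epoch $n$. At the start of that epoch, $\Delta=\Delta(n)$ and $\hat\Delta=\hat\Delta(n)$ are drawn independently of $\mathcal F_n$, and one sets
$$\theta^{\pm}(n)=\theta(n)\pm\delta_1\Delta,\qquad \theta^{\pm+}(n)=\theta^\pm(n)+\delta_2\hat\Delta .$$
Simulation $w\in\{-,+,-+,++\}$ then makes $L$ transitions under $P_{\theta^w(n)}$. Its cost average $Z^w$ starts at zero, and is updated after each transition by
$$Z^w\leftarrow Z^w+b(n)\big(h(X^w)-Z^w\big).\tag{2}$$
Let $Z^w_n\in[0,\bar h]$ be its value at the start of epoch $n$. The gradient and Hessian estimates are as follows.

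| Algorithm | $g_k(n)$ | $\hat H_{j,i}(n)$ |
|---|---|---|
| 4SA | $\dfrac{Z^+-Z^-}{2\delta_1\Delta_k}$ | $\dfrac{Z^{++}-Z^+-Z^{-+}+Z^-}{2\delta_1\delta_2\Delta_i\hat\Delta_j}$ |
| 3SA | $\dfrac{Z^+-Z^-}{2\delta_1\Delta_k}$ | $\dfrac{Z^{++}-Z^+}{\delta_1\delta_2\Delta_i\hat\Delta_j}$ |
| 2SA | $\dfrac{Z^{++}-Z^+}{\delta_2\hat\Delta_k}$ | $\dfrac{Z^{++}-Z^+}{\delta_1\delta_2\Delta_i\hat\Delta_j}$ |
| 1SA | $\dfrac{Z^{++}}{\delta_2\hat\Delta_k}$ | $\dfrac{Z^{++}}{\delta_1\delta_2\Delta_i\hat\Delta_j}$ |

The published recursions use $Z^w=Z^w_n$. One might suspect that $Z^w_{n+1}$ was intended, so we consider both readings. With $M(n)=\Gamma(H(n))^{-1}$, the updates are
$$H(n+1)=H(n)+c(n)\big(\hat H(n)-H(n)\big),\tag{3}$$
$$\theta(n+1)=\Pi\big(\theta(n)-a(n)M(n)g(n)\big).\tag{4}$$

Put $\bar M(\theta)=\Gamma(\nabla^2J(\theta))^{-1}$ and $\tilde\pi_\theta(u)=\lim_{\epsilon\downarrow0}(\Pi(\theta+\epsilon u)-\theta)/\epsilon$. Define
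$$K=\{\theta\in C:\ \nabla J(\theta)^T\tilde\pi_\theta(-\bar M(\theta)\nabla J(\theta))=0\}.\tag{5}$$
Theorems 3.1–3.4 of Bhatnagar [2005] assert, for the four algorithms, that each $\eta>0$ admits a $\hat\delta>0$ such that $\theta(n)\to K^\eta$ almost surely whenever $\delta_1,\delta_2\le\hat\delta$.

THEOREM 2.1. *There is a two-state model satisfying* (A), *with $N=1$, an interior initial parameter and symmetric $\pm1$ perturbations, that has the following property. Take any of the four algorithms under either reading, any fixed $L$, any step-sizes and $\Gamma$ satisfying* (C) *and* (D), *and any $\delta_1,\delta_2>0$. Then, with positive probability, $\operatorname{dist}(\theta(n),K)\ge1/8$ for all $n$.*

The proof is in Section 4.1.

## 3. REPAIRED ADAPTIVE ALGORITHMS

We keep the recursions (2)–(4) and make two changes.

**(R1) Growing epochs.** Epoch $n$ has deterministic length $L(n)$, and the estimates use $Z^w_{n+1}$. The lengths are chosen so that, almost surely,
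$$E[\varepsilon^w(n)^2\mid\mathcal F_n]\to0,\quad\text{where}\quad \varepsilon^w(n)=E[Z^w_{n+1}\mid\mathcal F_n,\Delta(n),\hat\Delta(n)]-J(\theta^w(n)).\tag{6}$$
Lemma A.1 shows that such lengths always exist, although in general they depend on the model and on the other settings of the algorithm. If $P^m_\theta h(x)\to J(\theta)$ uniformly in $(x,\theta)$, any lengths with $b(n)L(n)\to\infty$ will do.

**(R2) Decoupling at the boundary.** Fix $\kappa>0$. Whenever $\theta_i(n)$ is within $\kappa$ of an endpoint of its interval, set the off-diagonal entries of row $i$ and column $i$ of $M(n)$ to zero before using it in (4).

Repair (R2) changes nothing away from the boundary. It also changes nothing when $\Gamma$ is diagonal-valued, as in the experiments of Bhatnagar [2005].

If $\bar M$ is decoupled by the same rule, then $K=K_*$. To see this, let $p=\nabla J(\theta)$, and let $p'$ be $p$ with its entries set to zero at the coordinates where $\theta$ lies at an endpoint. The expression in (5) equals $-p'^T\bar Mp'-\sum\bar M_{ii}p_i^2$, where the sum runs over those endpoint coordinates at which $-p_i$ points inward. It vanishes exactly on $K_*$. Thus $K_*$ is the original target set, computed with the scaling that the repaired algorithm uses.

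### 3.1 Four-Simulation Algorithm (4SA)

THEOREM 3.1. *Assume* (A)–(D), *and suppose that $J(K_*)$ has empty interior. For each $\eta>0$ there is a $\hat\delta>0$ such that, for all $\delta_1,\delta_2\in(0,\hat\delta]$, Algorithm* 4SA *with* (R1) *and* (R2) *almost surely satisfies $\theta(n)\in K_*^\eta$ for all large $n$. The number $\hat\delta$ does not depend on the step-sizes, the epoch lengths or the initial values.*

*Remark* 3.1. A point of $K_*$ is a critical point of the restriction of $J$ to the relatively open face of $C$ that contains it. A real function on an open subset of $\mathbb R^k$ has a null set of critical values if it is of class $C^k$ (Sard [1942]), or even $C^{k-1,1}$ (Bates [1993]). So the hypothesis on $J(K_*)$ holds if $J\in C^N$, and it follows from (A) if $N\le3$. It also holds if $J$ is convex.

This hypothesis is absent from Bhatnagar [2005]. Conditions of this kind are usual for biased schemes, because the chain recurrent set of a gradient flow can exceed its critical set (see Tadić and Doucet [2017]). We have not determined whether Theorem 3.1 needs it. The next result removes it, at the price of a third small change.

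THEOREM 3.2. *Assume* (A)–(D), *with no condition on $J(K_*)$, and let $\eta>0$. For Lebesgue-almost every sufficiently small $v\in\mathbb R^N$, the conclusion of Theorem 3.1 holds for this $\eta$ when $g(n)$ is replaced by $g(n)+v$ in* (4). *Here $\hat\delta$ depends on $v$.*

*Remark* 3.2. If (R2) is omitted, the conclusion of Theorem 3.1 still holds almost surely on the event that $\Pi$ alters only finitely many iterates. In that case $K_*$ can be replaced by $\{\theta\in C:\nabla J(\theta)=0\}$, a subset of $K$. This is shown after the proof of Theorem 3.1.

### 3.2 Three-, Two- and One-Simulation Algorithms (3SA, 2SA, 1SA)

THEOREM 3.3. *Suppose in addition that $E[1/\Delta_1(0)]=0$, as holds for symmetric perturbations. Then Theorems 3.1 and 3.2 hold for* 3SA, 2SA *and* 1SA *with* (R1) *and* (R2).

The extra condition is used in the Appendix of Bhatnagar [2005], but it does not follow from (B).

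## 4. COUNTEREXAMPLES

Both examples use independent simulations on the states $\{0,1\}$. The next state is $1$ with probability $\varphi(\theta)$, whatever the current state. The function $\varphi$ is smooth, has bounded derivatives, and takes values in $[1/20,9/10]$. The cost is zero in state $0$, and the perturbations are symmetric and $\pm1$-valued.

Let $E_{n_0}$ be the event that every state simulated before epoch $n_0$ is $0$. It has positive probability. On this event all cost averages up to that time vanish, so $\theta(n_0)=\theta(0)$.

### 4.1 A Fixed Epoch Length Causes Stalling

PROOF OF THEOREM 2.1. Take $C=[1/4,3/4]$, $h(1)=1$, $\varphi(\theta)=\theta$ near $C$, and $\theta(0)=1/2$. Then $J=\varphi$ and $K=\{1/4\}$. The estimates $\hat H(n)$ are bounded by a deterministic constant. By (3) and (D), so are $H(n)$ and $M(n)$.

Under the published reading, $M(n)g(n)$ is a bounded $\mathcal F_n$-measurable variable multiplied by an independent symmetric sign. Passing to the other reading changes it by $O(b(n))$, since $|Z^w_{n+1}-Z^w_n|\le Lb(n)$. In both cases there is a deterministic $B$ such that
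$$a(n)M(n)g(n)=U_n+V_n,\qquad E[U_n\mid\mathcal F_n]=0,\quad |U_n|\le Ba(n),\quad |V_n|\le Ba(n)b(n).$$
By (C) and the Cauchy–Schwarz inequality, $\sum a(n)b(n)<\infty$. Choose $n_0$ with
$$B\sum_{n\ge n_0}a(n)b(n)\le\frac1{16},\qquad B^2\sum_{n\ge n_0}a(n)^2\le\frac1{512}.$$
Condition on $E_{n_0}$. By Doob's inequality, with probability at least $1/2$ all the sums $\sum_{n=n_0}^mU_n$ have absolute value at most $1/16$. When this happens, induction shows that the projection never acts and that $|\theta(n)-1/2|\le1/8$ for all $n$. □

*Remark* 4.1. The step that fails in Bhatnagar [2005] is Corollary A.5, which asserts that $Z^w_n-J(\theta^w(n))\to0$. Its derivation treats the perturbation as frozen on the fast timescale. In the example, for small $\delta_1$, the value $J(\theta^+(n))$ jumps by about $2\delta_1$ whenever $\Delta(n)$ changes sign, while the increments of $Z_n^+$ tend to zero.

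This does not conflict with the reported finite runs. In the main 4SA experiment $Lb(n)$ stays above $0.48$. Nor does the example apply to schemes that place the perturbation factor inside the averaging recursion, such as the one in Kartikey and Bhatnagar [2026].

### 4.2 A Coupled Scaling Matrix Causes Cycling

We now show that Theorem 3.1 fails for 4SA if (R1) is kept and (R2) is omitted, whether the target is $K$ or $K_*$. Write $\theta=(x,y,z)$, and take $C=[-1,1]^2\times[0,1]$ and $h(1)=30$. Choose $\varphi$ and a constant map $\Gamma$ so that, near $C$,
$$J=10-xy+2yz+4(z-x),\qquad M=\begin{pmatrix}1&0&1\\0&1&0\\1&0&2\end{pmatrix}.$$
Then $M\nabla J=(y,\ 2z-x,\ 3y+4)^T$. Start at $\theta^\circ=(0,1/2,0)$.

Within distance $1/4$ of $\theta^\circ$, the expression in (5) is negative if $z>0$, and equals $y^2+4y-x^2>0$ if $z=0$. Also $\partial J/\partial x<0$ on $C$, so $K_*\subset\{x=1\}$. Hence $K$ and $K_*$ are both at distance at least $1/4$ from $\theta^\circ$.

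Let $b(n)L(n)\to\infty$, and let $\delta_1$ be small enough that $\theta^\pm(n)$ stays where $J$ is quadratic. Central differences are exact there, so (2) gives
$$a(n)E[g(n)\mid\mathcal F_n]=\alpha_n\nabla J(\theta(n)),\qquad \alpha_n=a(n)\big(1-(1-b(n))^{L(n)}\big)\sim a(n).$$
Condition on $E_{n_0}$. Since $3y+4\ge1$ on $C$ and $g(n)$ is bounded, there is a constant $B$ with
$$E[z_{n+1}^2\mid\mathcal F_n]\le z_n^2-2\alpha_nz_n+Ba(n)^2.$$
Sum this inequality, and apply the maximal inequality to the nonnegative supermartingale $z_n^2+B\sum_{k\ge n}a(k)^2$. It follows that $\sum_{n\ge n_0}\alpha_nz_n$ and $\sup_{n\ge n_0}z_n$ both tend to zero in probability as $n_0\to\infty$.

Put $\omega_n=x_n+\mathrm iy_n$ and $Q_n=\prod_{k=n_0}^{n-1}(1+\mathrm i\alpha_k)$. As long as $x$ and $y$ are not clipped,
$$\frac{\omega_n}{Q_n}=\frac{\mathrm i}2+\sum_{k=n_0}^{n-1}\frac{-2\mathrm i\alpha_kz_k+a(k)\zeta_k}{Q_{k+1}},$$
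where the $\zeta_k$ are bounded martingale differences. As $n_0\to\infty$, the sum tends to zero in probability uniformly in $n$, by the preceding paragraph and Doob's inequality. Moreover $|Q_n|\to1$ uniformly in $n$.

Thus, for large $n_0$, with positive probability $x$ and $y$ are never clipped and
$$\big|\omega_n-\mathrm iQ_n/(2|Q_n|)\big|\le1/32,\qquad z_n\le1/32\qquad\text{for all }n\ge n_0.$$
The argument of $Q_n$ increases to infinity in vanishing steps. So $\theta(n)$ comes within $1/8$ of $\theta^\circ$ infinitely often, and at those times it is at least $1/8$ away from $K\cup K_*$.

## APPENDIX

We first treat 4SA in full, and then check the one lemma that changes for the other algorithms.

### A.1 Convergence Analysis of 4SA

LEMMA A.1. *Epoch lengths satisfying* (6) *exist. If $P_\theta^mh(x)\to J(\theta)$ uniformly in $(x,\theta)$, then $b(n)L(n)\to\infty$ implies* (6).

PROOF. Write $b=b(n)$, $L=L(n)$ and $\vartheta=\theta^w(n)$, and let $x$ be the state of simulation $w$ at the start of the epoch. By (2),
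$$\varepsilon^w(n)=(1-b)^L\big(Z^w_n-J(\vartheta)\big)+\sum_{m=1}^Lb(1-b)^{L-m}\big(P^m_\vartheta h(x)-J(\vartheta)\big).$$
The weights sum to one. The first weight and those with $m\le L/2$ together contribute at most $e^{-bL/2}$. Hence
$$|\varepsilon^w(n)|\le\bar he^{-bL/2}+\sup_{m>L/2}|P^m_\vartheta h(x)-J(\vartheta)|,$$
which proves the second assertion.

In general, once the earlier lengths are fixed, the law of $(x,\vartheta)$ does not depend on $L(n)$. By bounded convergence we can choose $L(n)$ so that $E[\varepsilon^w(n)^2]\le2^{-n}$ for each $w$. Then $\sum_nE[\varepsilon^w(n)^2\mid\mathcal F_n]<\infty$ almost surely. □

Put $\delta=\max(\delta_1,\delta_2)$ and $\xi(n)=g(n)-E[g(n)\mid\mathcal F_n]$. From now on, a *constant* is deterministic and independent of $\delta_1$, $\delta_2$, the step-sizes, the epoch lengths and the initial values.

LEMMA A.2. *There are a constant $\mu\in(0,1]$ and a deterministic function $\beta=\beta(\delta)$, tending to zero with $\delta$, such that almost surely:*

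(i) *$\|E[g(n)\mid\mathcal F_n]-\nabla J(\theta(n))\|\le\beta$ for all large $n$;*

(ii) *$\|M(n)\|\le1/\mu$ and $u^TM(n)u\ge\mu\|u\|^2$ for all $u$, for all large $n$;*

(iii) *$\sum_na(n)M(n)\xi(n)$ converges.*

PROOF. By (B), (6) and the Cauchy–Schwarz inequality, replacing each $Z^w_{n+1}$ by $J(\theta^w(n))$ changes the conditional means of $g(n)$ and $\hat H(n)$ by $o(1)$. We make this replacement when computing those means. By (B), $q:=E[\|\Delta\|/|\Delta_1|]$ is finite, and $E[\Delta/\Delta_k]$ is the $k$th unit vector.

(i) After the replacement, $g_k=\bar p^{\,T}\Delta/\Delta_k$, where $\bar p$ is the average of $\nabla J$ over the segment from $\theta^-(n)$ to $\theta^+(n)$. We have
$$\|\bar p-\nabla J(\theta(n))\|\le\Lambda W,\qquad W=\min\{2,\ \delta(\|\Delta\|+\|\hat\Delta\|)\}.$$
So (i) holds with $\beta=\delta+\sqrt N\Lambda\,E[W\|\Delta\|/|\Delta_1|]$. This tends to zero with $\delta$ by dominated convergence.

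(ii) Mixed second differences satisfy
$$|J(\vartheta+u+u')-J(\vartheta+u)-J(\vartheta+u')+J(\vartheta)|\le\Lambda\|u\|\,\|u'\|.\tag{7}$$
Take $\vartheta=\theta^-(n)$, $u=2\delta_1\Delta$ and $u'=\delta_2\hat\Delta$. Each entry of $A_n:=E[\hat H(n)\mid\mathcal F_n]$ is then at most $\Lambda q^2+o(1)$ in absolute value.

For fixed $\delta_1,\delta_2$, the estimates $\hat H(n)$ and $g(n)$ have second moments bounded in $n$, by (B). The martingale convergence theorem therefore gives $R_n:=\sum_{k\ge n}c(k)(\hat H(k)-A_k)\to0$. By (3),
$$H(n+1)+R_{n+1}=(1-c(n))\big(H(n)+R_n\big)+c(n)\big(A_n+R_n\big).$$
Since $\sum c(n)=\infty$, all entries of $H(n)$ are eventually at most $\Lambda q^2+1$ in absolute value.

On this compact set of matrices, $\Gamma(\cdot)^{-1}$ is continuous and positive definite, so it satisfies the bounds in (ii) for some constant $\mu$. Repair (R2) preserves these bounds, because it produces a block diagonal matrix whose blocks are principal submatrices.

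(iii) The series $\sum a(n)\mathbf 1_{\{\|M(n)\|\le1/\mu\}}M(n)\xi(n)$ is an $L^2$-bounded martingale. By (ii), it differs from the stated series in finitely many terms. □

The next lemma is summation by parts. It will handle the projection.

LEMMA A.3. *Suppose that $d_n=0$ and $d_{k+1}=\lambda_k(d_k+e_k)$ for $k\ge n$, with $\lambda_k\in[0,1]$. Then*
$$|d_m|\le\max_{n\le l\le m}\Big|\sum_{k=l}^{m-1}e_k\Big|.$$

PROOF. By induction on $m$, the number $d_m$ is a convex combination of these sums, the last of which is zero. □

Fix a sample path on which Lemma A.2 holds, and suppose that $\beta\le1$. Call $[n,m]$ a *window*, of *length* $t=\sum_{k=n}^{m-1}a(k)$. Below, $O(\cdot)$ hides only constants. The symbol $o(1)$ denotes a path-dependent term that tends to zero as $n\to\infty$, uniformly over windows of length at most one. Write $J_n=J(\theta(n))$.

PROPOSITION A.4. *There are constants $B>0$ and $\tau\in(0,1]$ such that, for windows of length $t\le\tau$,*
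$$\|\theta(m)-\theta(n)\|\le Bt+o(1),\tag{8}$$
$$J_m-J_n\le-\mu t\,G(\theta(n))+Bt(t+\beta)+o(1).\tag{9}$$

PROOF. For a vector $p$, define the comparison sequence
$$y(n)=\theta(n),\qquad y(k+1)=\Pi\big(y(k)-a(k)M(k)p\big).$$
Clipping multiplies the difference of two real numbers by a factor in $[0,1]$. So Lemma A.3 applies to $d_k=\theta_i(k)-y_i(k)$, with $e_k=-a(k)[M(k)(g(k)-p)]_i$. Together with Lemma A.2, it gives
$$\|\theta(m)-y(m)\|\le O(t)\Big(\beta+\max_{n\le k\le m}\|\nabla J(\theta(k))-p\|\Big)+o(1).\tag{10}$$
The choice $p=0$ gives (8). Now take $p=\nabla J(\theta(n))$. By (8), the maximum in (10) is $O(t)+o(1)$, so
$$\|\theta(m)-y(m)\|\le O\big(t(t+\beta)\big)+o(1).\tag{11}$$

For large $n$ we also have $\|y(k)-\theta(n)\|\le\Lambda t/\mu$. Choose $\tau$ so that, for large $n$, both $\theta(k)$ and $y(k)$ stay within $\kappa/3$ of $\theta(n)$ throughout the window. Let $I$ be the set of coordinates of $\theta(n)$ that lie within $\kappa/2$ of an endpoint.

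A coordinate $i\in I$ is decoupled by (R2) throughout the window. Thus $y_i$ moves in the direction of $-p_i$, by at least $\mu a(k)|p_i|$ per step, until it reaches the endpoint. Since $\mu t\le1$,
$$p_i\big(\theta_i(n)-y_i(m)\big)\ge\mu t\,|p_i|\min(|p_i|,\ell_i).$$
The coordinates of $y$ outside $I$ are never clipped. If $p'$ denotes $p$ with its entries in $I$ set to zero, then
$$\sum_{i\notin I}p_i\big(\theta_i(n)-y_i(m)\big)=\sum_{k=n}^{m-1}a(k)\,p'^TM(k)p'\ge\mu t\sum_{i\notin I}p_i^2 .$$
Adding these bounds and using (1), we obtain $p^T(\theta(n)-y(m))\ge\mu t\,G(\theta(n))$. Combine this with (8), (11) and
$$J_m-J_n\le p^T(\theta(m)-\theta(n))+\tfrac{\Lambda}{2}\|\theta(m)-\theta(n)\|^2$$
to get (9). □

PROOF OF THEOREM 3.1. We use the following consequence of (9).

> (∗) Let $\gamma>0$ and $s\in(0,\tau]$ satisfy $B\beta\le\mu\gamma/4$ and $Bs\le\mu\gamma/4$. Then every sufficiently late window of length in $[s/2,s]$ that starts where $G\ge\gamma$ lowers $J$ by at least $\mu\gamma s/5$.

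Indeed, the decrease is at least $\mu\gamma s/4-o(1)$. Windows with lengths in $[s/2,s]$ start at every large $n$, because $a(n)\to0$ and $\sum a(n)=\infty$.

*Choice of $\hat\delta$.* By compactness, there is a $\gamma_1>0$ such that $G\ge\gamma_1$ at all points of $C$ at distance at least $\eta$ from $K_*$. Fix $s_1\in(0,\tau]$ with $Bs_1\le\mu\gamma_1/4$, and put $\sigma=\mu\gamma_1s_1/5$.

Since $J(K_*)$ has empty interior, there is a finite set $V$, disjoint from $J(K_*)$, that meets every open subinterval of $J(C)$ of length $\sigma$. By compactness again, there are $\rho,\gamma_2>0$ such that $G\ge\gamma_2$ at all points of $C$ where $J$ is within $\rho$ of $V$. Choose $\hat\delta$ so that $\delta\le\hat\delta$ implies
$$\beta\le1,\qquad B\beta\le\mu\min(\gamma_1,\gamma_2)/4 .$$

*The cost cannot oscillate across a level of $V$.* Suppose that $\liminf J_n<\nu<\limsup J_n$ for some $\nu\in V$. Decrease $\rho$ so that $\nu+\rho<\limsup J_n$. Take $s$ small enough that (∗) applies with $\gamma_2$ and that, by (8), $J$ varies by less than $\rho$ over late windows of length at most $s$.

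Starting from a late $n$ with $J_n<\nu$, cut time into consecutive windows with lengths in $[s/2,s]$. A window that starts with $J<\nu-\rho$ ends with $J<\nu$. By (∗), so does one that starts with $J\in[\nu-\rho,\nu)$. Every window therefore starts below $\nu$, and $J$ stays below $\nu+\rho$ forever. This is a contradiction.

*Conclusion.* By the choice of $V$, it follows that $\limsup J_n-\liminf J_n<\sigma$. Hence no late window lowers $J$ by $\sigma$ or more. By (∗) with $(\gamma_1,s_1)$, no late iterate is at distance $\eta$ or more from $K_*$. □

To obtain Remark 3.2, omit the projection from the definition of $y(k)$. On the event in question, (10) then holds for large $n$ with all $\lambda_k=1$, and $p^T(\theta(n)-y(m))\ge\mu t\|p\|^2$. So (9) holds with $\|\nabla J\|^2$ in place of $G$. The proof just given applies to the zero set of this function in $C$, which is contained in $K_*$.

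PROOF OF THEOREM 3.2. Let $J_v(\theta)=J(\theta)+v^T\theta$, and let $K_v$ be its Kuhn–Tucker set. Replacing $J$ by $J_v$ changes $\theta-\Pi(\theta-\nabla J(\theta))$ by at most $\|v\|$. By compactness, $K_v\subset K_*^{\eta/2}$ for all small $v$.

On each relatively open face of $C$ of positive dimension, the tangential gradient of $J$ is a $C^1$ map between spaces of equal dimension. The critical values of such a map form a null set (Sard [1942]). So, for almost every $v$, the critical points of $J_v$ on each face are nondegenerate and hence isolated. Then $K_v$ is countable, and $J_v(K_v)$ has empty interior.

Lemma A.2 holds for the pair $g(n)+v$ and $\nabla J_v$, and $J_v$ has bounded first and second derivatives. The proofs of Proposition A.4 and Theorem 3.1 therefore apply to $J_v$ with radius $\eta/2$. □

### A.2 Algorithms 3SA, 2SA and 1SA

PROOF OF THEOREM 3.3. The form of the estimates was used only in Lemma A.2. Their second moments are again bounded, so it suffices to check the two bounds on conditional means. Replace $Z^w_{n+1}$ by $J(\theta^w(n))$ as before, and write $\theta=\theta(n)$.

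Since $E[1/\Delta_i]=E[1/\hat\Delta_j]=0$, each of $J(\theta)$, $J(\theta+\delta_1\Delta)$ and $J(\theta+\delta_2\hat\Delta)$ has conditional mean zero after division by $\Delta_i\hat\Delta_j$. All three Hessian estimates thus have the same conditional mean as
$$\frac{J(\theta+\delta_1\Delta+\delta_2\hat\Delta)-J(\theta+\delta_1\Delta)-J(\theta+\delta_2\hat\Delta)+J(\theta)}{\delta_1\delta_2\Delta_i\hat\Delta_j}.$$
By (7), this mean is at most $\Lambda q^2$ in absolute value.

The gradient estimate of 3SA is that of 4SA. For 2SA it equals $\bar p^{\,T}\hat\Delta/\hat\Delta_k$, where $\bar p$ is the average of $\nabla J$ over the segment from $\theta^+(n)$ to $\theta^{++}(n)$. Again $\|\bar p-\nabla J(\theta)\|\le\Lambda W$, so the same $\beta$ works. The estimate of 1SA differs from that of 2SA by $J(\theta+\delta_1\Delta)/(\delta_2\hat\Delta_k)$, which has conditional mean zero. □
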